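# When Two Stages Suffice: The Round Complexity of Smooth Active Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard rate-optimal algorithms for non-parametric active classification use more and more rounds of label queries as the budget grows. Two-stage schemes are easier to run, but it has been unclear how much accuracy they give up. We determine, up to logarithmic factors, the minimax risk with $n$ labels and $R$ rounds, for every $R$, every Hölder exponent $\alpha$, and every margin exponent $\beta$ with $\alpha\beta\le d$. Boundedly many rounds match unlimited interaction exactly when $\alpha>1$ and $\beta$ exceeds an explicit critical value. Otherwise, order $\log\log n$ rounds are needed. Two rounds suffice whenever $\alpha\ge2\lceil1/\beta\rceil$. For marginals with full support, the number of rounds is not monotone in the margin: with $\alpha=4$ and $d\ge4$, two rounds are optimal at $\beta=1/2$ and at $\beta=1$, while no bounded number is optimal at $\beta=0.51$.

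## 1 Introduction

An active learner uses the labels it has seen to decide which to request next. Each such decision costs a trip to the annotator, so rounds of interaction are a resource alongside labels.

Rittler and Chaudhuri (2023) proposed a two-round scheme for $k$-nearest neighbors. The first round finds a hard region, where the vote is close. The second samples from an augmented version of that region, which contains the neighborhoods of its points. They showed that this improves on passive sampling, and left its optimality open. We address the general form of their question: when can two rounds, or any fixed number, do as well as an unrestricted active learner?

The augmented region suggests an answer. Its thickness has two sources: the uncertainty $t$ left by earlier rounds, and the radius $h$ of the neighborhoods. A vote of radius $h$ has accuracy $h^\alpha$. When $\alpha\le1$, the uncertainty dominates, and each new round shrinks the region. When $\alpha>1$, the uncertainty can fall below the radius after a few rounds. From then on, feedback does not reduce the number of neighborhoods to be labeled.

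This picture assumes that the regression function crosses $1/2$ with a definite slope. The margin condition also permits flat patches and zeros of higher order, and it is these that determine the value of interaction. Taking them into account, we prove that

$$\text{risk with $R$ rounds}\ \approx\ \text{risk with unlimited rounds}\ +\ n^{-\frac{\alpha(q+\beta)}{2\alpha+d-\alpha\beta}\left(1-\gamma^R\right)},\qquad \gamma=\frac{\alpha\beta}{2\alpha+d}.$$

Here $q=1$ for excess risk and $q=0$ for disagreement with the Bayes classifier. We compute the first term as well, which gives the exact number of rounds after which interaction stops improving the exponent. One algorithm attains all these rates without knowing $\alpha$ or $\beta$.

We then consider marginals with full support. The same algorithm can learn faster there, but the extra speed may require unboundedly many rounds. The number of rounds is bounded at $\beta=1/j$ and unbounded just above it, for each integer $2\le j<\alpha$ in the admissible range.

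## 2 Related Work

Audibert and Tsybakov (2007) found the passive rate $n^{-\alpha(1+\beta)/(2\alpha+d)}$ in the model we study. Following the work of Castro and Nowak (2008) on smooth boundaries, Minsker (2012) proved the active lower bound $n^{-\alpha(1+\beta)/(2\alpha+d-\alpha\beta)}$. Locatelli, Carpentier and Kpotufe (2017) attained $n^{-\alpha(1+\beta)/(2\alpha+d-(\alpha\wedge1)\beta)}$ up to logarithms, with a growing number of rounds, and proved this tight for $\beta=1$. These bounds determine the unrestricted rate when $\alpha\le1$ or $\beta=1$. We need that rate as a benchmark for all parameters, so we derive it in full. As in these active learning papers, our margin condition counts exact ties; Kpotufe, Yuan and Zhao (2022) show that active learning gains nothing otherwise.

Exponents that converge geometrically in the number of rounds, and the resulting $\log\log$ thresholds, are familiar from batched bandits (Perchet et al., 2016; Feng, Huang and Wang, 2022; Jiang and Ma, 2024). The non-parametric results there concern smoothness at most one, and our formula has the same shape in that range. Our main interest is $\alpha>1$.

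Finitely many stages are known to suffice for some finite-dimensional targets under enough smoothness. Examples are the maximum of a regression function (Belitser, Ghosal and van Zanten, 2012) and a linear threshold (Duan, Fu and Ning, 2024). These are the closest precedents for our result. Both assume non-degeneracy at the target. Here the target is an entire decision boundary, which may be singular.

## 3 Preliminaries

### 3.1 Setting

Instances have law $\mu$ on $[0,1]^d$. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$, $f=\eta-1/2$, and $g^*=\mathbb 1\{f\ge0\}$. Unlabeled data are free, so $\mu$ is treated as known.

An *$R$-round learner* requests at most $n$ labels in $R$ batches. The size and the points of each batch may depend on all earlier labels. Labels are independent $\mathrm{Ber}(\eta(x))$ draws. We write $R=\infty$ when the number of batches is unrestricted. Our lower bounds allow queries anywhere in the cube. Our algorithm only rejection samples from $\mu$.

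For $q\in\{0,1\}$, the loss of a classifier $g$ is

$$L_q(g)=\int|2f|^q\,\mathbb 1\{g\ne g^*\}\,d\mu .$$

### 3.2 Smoothness, Margin and Density

Let $p=\lceil\alpha\rceil-1$ and $|D^jf|=\sup_{|e|=1}|\partial_e^jf|$.

**Definition 1.** The class $\mathcal P(\alpha,\beta)$ consists of the pairs $(\mu,\eta)$, with $\eta:\mathbb R^d\to[0,1]$, such that:

1. $|D^j\eta|\le A$ for $j\le p$, and $|D^p\eta(x)-D^p\eta(x')|\le A|x-x'|^{\alpha-p}$;
2. $\mu(|f|\le u)\le Au^\beta$ for all $u>0$;
3. $\mu$ has density at most $A$, and $\mu(B(x,r))\ge r^d/A$ for $x\in\operatorname{supp}\mu$ and $r\le1$.

Throughout, $\alpha,\beta>0$ and $\alpha\beta\le d$. The constant $A$ is fixed and sufficiently large in terms of $\alpha,\beta,d$. Let $M_R(n)$ be the infimum over $R$-round learners of $\sup_{\mathcal P(\alpha,\beta)}\mathbb E L_q$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,d,A$.

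### 3.3 A Weighted Local Vote

To use smoothness above one, we give the labels in a neighborhood local polynomial weights, as in Audibert and Tsybakov (2007).

Let $Q$ be a dyadic cube of side $h$ meeting $\operatorname{supp}\mu$, and let $Q^+$ be the concentric cube of side $3h$. Take an orthonormal basis $(\pi_a)$ of the polynomials of degree at most $p$ in $L^2(\mu(\cdot\mid Q^+))$. From $k$ labeled draws from $\mu(\cdot\mid Q^+)$, form

$$P_Q(x)=\frac1k\sum_{i=1}^k\Big(\sum_a\pi_a(x)\pi_a(X_i)\Big)\Big(Y_i-\frac12\Big).$$

**Lemma 1.** For every $s\ge1$, with probability at least $1-Ce^{-cs^2}$,

$$|D^j(P_Q-f)|\le Ch^{-j}\big(h^\alpha+s/\sqrt k\big)\quad\text{on } Q,\qquad 0\le j\le p .$$

With $k_h=\lceil h^{-2\alpha}\log^2n\rceil$ labels, the errors are therefore at most $C_0h^{\alpha-j}$, except with probability $Ce^{-c\log^2n}$.

## 4 Active Algorithm

### 4.1 Which Hard Points Deserve Labels?

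Two neighborhoods with close votes need not be equally valuable. If $f$ crosses zero steeply in one and is nearly flat in the other, the second has much more mass at risk. We measure this with a scale function of the kind used by Fefferman and Phong (1978). Set

$$\kappa=\min\{\alpha,\lceil1/\beta\rceil\},\qquad \ell=\lceil\kappa\rceil-1,$$

and note that $\ell\beta<1$.

**Definition 2.** The *steepness* of $f$ at $x$ is

$$w(x)=\max_{0\le j\le\ell}|D^jf(x)|^{1/(\kappa-j)}.$$

We write $F_G=\{x\in\operatorname{supp}\mu:w(x)\le G\}$.

### 4.2 Size of the Augmented Hard Region

For dyadic $h\le1$, let $V_h(E)$ be the total volume of the dyadic cubes of side $h$ that meet $E$. Voting on $E$ at scale $h$ costs $k_hh^{-d}V_h(E)$ labels.

Put $\Theta_G=G^{\kappa\beta-1}$ if $\ell\ge1$ and $\kappa\beta>1$, and $\Theta_G=0$ otherwise.

**Lemma 2.** Let $G\lesssim1$ and $u>0$.

(a) $V_h(F_G)\lesssim(G+h)^{\kappa\beta}$.

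(b) Suppose $\ell\ge1$, and let $Z=\{|f|\le u\}\cap(F_G\setminus F_{G/2})$. Then $\mu(Z)\lesssim G^{\kappa\beta}(u/G^\kappa)^{1/\ell}$, and for $h\le G$,

$$V_h(Z)\lesssim G^{\kappa\beta}\Big[(u/G^\kappa)^{1/\ell}+\frac hG\log\frac{2G}h\Big].$$

(c) $V_h(\{|f|\le u\}\cap F_G)\lesssim\log^2(2/h)\,\big(u^\beta+h^{\kappa\beta}+h\Theta_G\big)$.

Part (c) separates the two sources of cost. The term $u^\beta$ reflects current uncertainty and shrinks with each round. The other terms do not involve $u$.

### 4.3 Algorithm

The algorithm maintains one hard region for each steepness threshold. It refines each region at the finest scale it can afford.

> **Algorithm 1.** Input: $n,R,\alpha,A$. Replace $R$ by $\min\{R,\lceil\log n\rceil\}$.
>
> Create one *track* for each pair $(\kappa',G)$, where $\kappa'\in\{1,\dots,p\}\cup\{\alpha\}$ and $G\in[1/n,n]$ is a power of two. Each track starts with its own hard region $H=\operatorname{supp}\mu$. Split the budget equally among tracks and rounds, giving $n'$ labels to each.
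>
> In each round, all tracks with $H\neq\emptyset$ do the following in parallel.
>
> 1. Take the smallest dyadic $h\le1$ with $k_hh^{-d}V_h(H)\le n'$.
> 2. For each dyadic cube $Q$ of side $h$ meeting $H$, compute $P_Q$ from $k_h$ fresh labels.
> 3. Give each $x\in Q$ with $|P_Q(x)|>C_0h^\alpha$ the prediction $\mathbb 1\{P_Q(x)>0\}$, and remove it from $H$.
> 4. Also remove from $H$ each $x\in Q$ with $|D^jP_Q(x)|>G^{\kappa'-j}+C_0h^{\alpha-j}$ for some integer $1\le j<\kappa'$.
>
> At each $x$, output the first prediction it received, or $0$ if it received none.

Step 4 makes no prediction. It leaves steep points to tracks with larger $G$, so that flat points can be treated at a finer scale.

## 5 Guarantees

### 5.1 The Rate for Every Number of Rounds

With $\gamma=\alpha\beta/(2\alpha+d)<1$, define

$$a_R=\frac{\alpha(1-\gamma^R)}{2\alpha+d-\alpha\beta},\qquad e_{\rm deg}=\frac{\alpha(q+\beta)}{2\alpha+d-\kappa\beta},\qquad e_{\rm reg}=\frac{\alpha(q+1/\ell)}{2\alpha+d-1},$$

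where $e_{\rm reg}=\infty$ if $\ell=0$.

**Theorem 1.** Let $e_R=\min\{(q+\beta)a_R,\ e_{\rm deg},\ e_{\rm reg}\}$. For all large $n$, simultaneously for all $1\le R\le\infty$,

$$(\log n)^{-C}n^{-e_R}\le M_R(n)\le(\log n)^Cn^{-e_R}.$$

Algorithm 1 attains the upper bound. So does a variant that knows only $A$ and an upper bound on $\alpha$.

The three exponents come from three obstacles. The first is a hierarchy of flat patches, of which each round uncovers one level. The second is a thin set on which $f$ vanishes to order $\kappa$. The third is a hypersurface on which it vanishes to order $\ell$. Only the first can be overcome by interaction, and $e_\infty=\min\{e_{\rm deg},e_{\rm reg}\}$.

### 5.2 How Many Rounds Are Needed?

Let $R^*$ be the least finite $R$ for which $M_R(n)/M_\infty(n)$ is at most polylogarithmic in $n$. Set $R^*=\infty$ if there is none.

**Corollary 1.**

(i) $R^*<\infty$ if and only if $\alpha>1$ and

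$$\beta>\beta_c:=\frac{2\alpha+d+pq}{p(2\alpha+d-1+\alpha q)+\alpha}\in\Big(\frac1\alpha,\frac1p\Big).$$

In that case,

$$R^*=\Big\lceil\log_\gamma\Big(1-\frac{e_\infty}{(q+\beta)a_\infty}\Big)\Big\rceil\ge2.$$

(ii) $R^*=2$ whenever $\alpha\ge(1+\gamma)\lceil1/\beta\rceil$, and hence whenever $\alpha\ge2\lceil1/\beta\rceil$. For $\beta\ge1$, the first condition is also necessary.

(iii) If $R^*=\infty$, then $(1+o(1))\log\log n/\log(1/\gamma)$ rounds are necessary and sufficient to come within a polylogarithmic factor of $M_\infty(n)$.

For $\beta\ge1$, the logarithms can be removed away from the threshold.

**Corollary 2.** If $\beta\ge1$ and $\alpha>1+\gamma$, then

$$M_2(n)\asymp M_\infty(n)\asymp n^{-\alpha(q+\beta)/(2\alpha+d-\beta)}.$$

The learner in Corollary 2 has the architecture of Rittler and Chaudhuri (2023): a passive round, followed by one round on an augmented hard region. With weighted votes and a separate scale for each round, this architecture is within a constant factor of the best unrestricted learner.

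### 5.3 Marginals with Full Support

One of our lower bounds uses a support with many gaps. Without gaps the problem can become easier, and exploiting this can take more rounds.

**Theorem 2.** Restrict $\mathcal P(\alpha,\beta)$ to marginals with support $[0,1]^d$, or to the uniform marginal alone, and define $M_R$ and $R^*$ accordingly. Let $\beta\le1$.

(a) If $\kappa=\alpha$, or $\kappa\beta=1$, or $e_{\rm reg}\le e_{\rm deg}$, then Theorem 1 holds unchanged. This covers all $\alpha\le2$.

(b) Suppose $\kappa<\alpha$ and $0<\beta'<1/\alpha$, where $\beta'=\beta-1/\kappa$. Put

$$e'=\frac{\alpha(q+\beta)}{2\alpha+d-1-\alpha\beta'}.$$

Then $M_\infty(n)=n^{-\min\{e',e_{\rm reg}\}}$ up to logarithmic factors, and $R^*<\infty$ if and only if $e_{\rm reg}<e'$. Otherwise, $\Theta(\log\log n)$ rounds are necessary and sufficient.

Consequently, for every integer $j$ with $2\le j<\alpha$ and $\alpha/j<d$, there is an $\varepsilon>0$ such that $R^*$ is finite for $\beta\in(1/j-\varepsilon,1/j]$ and infinite for $\beta\in(1/j,1/j+\varepsilon)$.

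The reason for the jump is geometric. At $\beta=1/j$, the function can vanish to order $j$ along a whole hypersurface. All of it must be sampled, and it is easy to find. For slightly larger $\beta$, only a sparse part of the hypersurface can be so degenerate, and each round narrows the search for that part.

### 5.4 Discussion of the Scope of the Results

Apart from Corollary 2, we do not determine the logarithmic factors. Theorem 2 does not cover every $\beta$ when $\alpha>2$, and part (b) does not give the exact exponent for every finite $R$. The algorithm uses Euclidean coordinates and signed weights, so the upper bounds do not apply to the unweighted $k$-nearest neighbor vote.

## 6 Conclusion

Two rounds of labeling are as good as unlimited interaction on a large, explicit range of smooth classification problems, with no assumption that the decision boundary is regular. More generally, the rounds required depend on which kind of zero of $\eta-1/2$ dominates the risk. Completing the picture for marginals with full support seems to require an analysis of singularities of codimension two and higher.

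## Appendix A. Standard Facts Used in the Proofs

**(S1)** If $|\varphi^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|\varphi|\le s\}$ has length at most $C_j(s/c)^{1/j}$ in that interval (see Carbery, Christ and Wright, 1999).

**(S2)** For a nonzero polynomial $P$ of degree at most $m$ on the unit cube, with $m\ge1$, the set $\{|P|\le\varepsilon\|P\|_\infty\}$ has volume at most $C_{m,d}\,\varepsilon^{1/m}$ (Brudnyi and Ganzburg, 1973).

**(S3)** A subset of $\mathbb R^d$ defined by boundedly many polynomial inequalities of bounded degree has boundedly many connected components (see Yomdin and Comte, 2004).

## Appendix B. Geometry of the Hard Region

### B.1 Proof of Lemma 2

The function $f$ is $\kappa$-Hölder, so Taylor's formula gives

$$|D^jf(x')|\lesssim\big(w(x)+|x-x'|\big)^{\kappa-j},\qquad0\le j\le\ell.\tag{1}$$

**(a)** Choose a point of $F_G$ in each $h$-cube that meets it. The balls of radius $h$ about these points have bounded overlap, and each has mass at least $h^d/A$. By (1), they lie in $\{|f|\lesssim(G+h)^\kappa\}$. The margin condition gives (a).

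**(b)** The bound on $\mu(Z)$ follows from the bound on $V_h(Z)$ by letting $h\to0$. The latter follows from (a) if $u\ge(G/2)^\kappa$ or if $h/G$ exceeds a small constant. Assume neither holds.

Each $x_0\in Z$ then has an order $1\le j\le\ell$ and a unit vector $e_0$ with $|\partial_{e_0}^jf(x_0)|\ge(G/2)^{\kappa-j}$. Put

$$F(y)=G^{-\kappa}f(x_0+Gy),\qquad v=u/G^\kappa<1,\qquad\delta=\sqrt d\,h/G.$$

By (1), $F$ has bounded $\kappa$-Hölder norm on the unit ball. Hence, for a constant $c\le1/4$, we have $|\partial_e^jF|\ge c$ on $B(0,2c)$ for all unit vectors $e$ with $|e-e_0|\le c$. We may assume $\delta\le c$.

By (a), $Z$ is covered by $O(G^{\kappa\beta-d})$ balls $B(x_0,cG)$ with $x_0\in Z$. Since $v^{1/j}\le v^{1/\ell}$, it suffices to show that the $\delta$-neighborhood $U$ of $\{|F|\le v\}\cap B(0,c)$ has volume $O(v^{1/j}+\delta\log(1/\delta))$.

A homogeneous polynomial that vanishes on a spherical cap is zero. So there is a set $\mathcal E$ of boundedly many directions in the cap $|e-e_0|\le c$ such that $|D^iF|\lesssim\max_{e\in\mathcal E}|\partial_e^iF|$ for $i\le\ell$. Expanding about $y\in U$ gives

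$$|F(y)|\lesssim v+\delta^j+\max_{e\in\mathcal E}\max_{1\le i<j}\delta^i|\partial_e^iF(y)|.$$

Therefore either $|F(y)|\lesssim v+\delta^j$, or

$$|\partial_e^iF(y)|\le C\delta\,|\partial_e^{i+1}F(y)|\quad\text{for some }e\in\mathcal E\text{ and }0\le i<j.\tag{2}$$

By (S1) and Fubini, the first set has volume $O(v^{1/j}+\delta)$.

For (2), let $\varphi$ be the restriction of $\partial_e^iF$ to a chord of $B(0,2c)$ in direction $e$. By (S1), the part of the chord where $|\varphi|\le\delta^j$ has length $O(\delta)$. By Rolle's theorem, $|\varphi|$ has boundedly many intervals of monotonicity. Thus $\log|\varphi|$ has total variation $O(\log(1/\delta))$ on the rest of the chord. There, (2) says that $|(\log|\varphi|)'|\ge1/(C\delta)$, which can hold only on a set of length $O(\delta\log(1/\delta))$. Integrating over chords proves (b).

**(c)** Let $G_0=\max\{h,u^{1/\kappa}\}$. By (a), $F_{G_0}$ contributes $O(u^\beta+h^{\kappa\beta})$. If $\ell=0$, it contains the whole set.

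Otherwise, apply (b) to the $O(\log(2/h))$ values $G'=G,G/2,\dots$ that exceed $G_0$. Since $1/\ell>\beta$, we have $G'^{\kappa\beta}(u/G'^\kappa)^{1/\ell}\le u^\beta$. Also, $hG'^{\kappa\beta-1}$ is at most $h^{\kappa\beta}$ if $\kappa\beta\le1$, and at most $h\Theta_G$ otherwise. ∎

### B.2 A Sharper Bound under Full Support

The next lemma is a version of the grid argument of Vitushkin and Yomdin (see Yomdin and Comte, 2004).

**Lemma 3.** Let $d\ge2$, and let $E$ be a closed set as in (S3), contained in a cube of side $r$. For dyadic $\delta\le\varepsilon\le r$,

$$V_\varepsilon(E)\lesssim\varepsilon^2r^{d-2}+(\varepsilon/\delta)V_\delta(E).$$

*Proof.* Take a uniformly shifted grid of mesh $\varepsilon$. For each closed grid cube meeting $E$, choose a face of least dimension that meets $E$. The relative boundary of that face misses $E$. The face therefore contains a whole component of the intersection of $E$ with its affine hull. Each such component is used by at most $2^d$ cubes. By (S3), the number of cubes meeting $E$ is at most a constant times the number of grid flats meeting $E$.

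At most $O((r/\varepsilon)^{d-2})$ of these flats have dimension two or more. The expected number of lines is $O(\varepsilon^{1-d}V_\delta(E)/\delta)$, and the expected number of vertices is $O(\varepsilon^{-d}V_\delta(E))$. Multiply by $\varepsilon^d$. ∎

**Lemma 4.** Under the assumptions of Theorem 2(b), if $h^{\alpha/\kappa}\le G\le h$, then $V_h(F_G)\lesssim hG^{\kappa\beta'}$.

*Proof.* Here $d\ge\alpha\beta>1$ and $\kappa\beta'=\kappa\beta-1$. For dyadic $r\in[h,1]$, set

$$G_r=\max\{G,r^{\alpha/\kappa}\}\le r,\qquad v(r)=V_r(F_{G_r}),\qquad b(r)=rG_r^{\kappa\beta'}.$$

Let $\lambda$ be a large power of two. We claim that, for $r\ge\lambda h$,

$$v(r/\lambda)\le C\lambda^{-2}v(r)+C_\lambda b(r),\tag{3}$$

where $C$ does not depend on $\lambda$.

If $G_r>r/\lambda$, then Lemma 2(a) gives $v(r/\lambda)\lesssim r^{\kappa\beta}\le C_\lambda b(r)$.

Otherwise, consider an $r$-cube $Q$ meeting $F_{G_r}$. Let $T$ be the degree-$p$ Taylor polynomial of $f$ at its center. For $j\le\ell$, we have $|D^j(f-T)|\lesssim r^{\alpha-j}\le G_r^{\kappa-j}$ on $Q$. Thus, for a suitable constant $C_1$, the set

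$$E_Q=\{x\in\bar Q:\ |\partial^aT(x)|\le C_1G_r^{\kappa-|a|}\text{ for all }|a|\le\ell\}$$

satisfies $F_{G_r}\cap Q\subseteq E_Q\subseteq F_{CG_r}$. The last inclusion uses full support.

Apply Lemma 3 with $\varepsilon=r/\lambda$ and dyadic $\delta\in(G_r/2,G_r]$, and sum over $Q$. Lemma 2(a) gives $\sum_QV_\delta(E_Q)\lesssim G_r^{\kappa\beta}$, and (3) follows.

Since $b(r)\le\lambda^{1+\alpha\beta'}b(r/\lambda)$, we obtain

$$\frac{v(r/\lambda)}{b(r/\lambda)}\le C\lambda^{\alpha\beta'-1}\frac{v(r)}{b(r)}+C'_\lambda.$$

As $\alpha\beta'<1$, we can fix $\lambda$ so that $C\lambda^{\alpha\beta'-1}\le1/2$. The ratio $v/b$ is bounded on $(1/\lambda,1]$, so it remains bounded down to $r=h$. ∎

## Appendix C. Upper Bounds

### C.1 Proof of Lemma 1

We have $\mu(Q^+)\ge h^d/A$. After rescaling to the unit cube, $\mu(\cdot\mid Q^+)$ therefore has bounded density. By (S2), the supremum and $L^2$ norms of polynomials of degree at most $p$ are uniformly equivalent. In particular, the $\pi_a$ are bounded on $Q^+$.

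Let $T$ be the degree-$p$ Taylor polynomial of $f$ at the center of $Q$. The mean of $P_Q$ is the orthogonal projection of $f$, and this projection fixes $T$. Hence $\|\mathbb EP_Q-T\|_\infty\lesssim h^\alpha$ on $Q^+$. Hoeffding's inequality for each coefficient gives $\|P_Q-T\|_\infty\lesssim h^\alpha+s/\sqrt k$ with the stated probability. Differentiating this polynomial $j$ times costs a factor $O(h^{-j})$, and $|D^j(f-T)|\lesssim h^{\alpha-j}$. ∎

### C.2 The Upper Bound in Theorem 1

Truncating $R$ at $\lceil\log n\rceil$ changes $n^{-a_R}$ by a bounded factor. At most $n$ polynomials are computed, each from fresh labels. We may therefore assume that all have errors at most $C_0h^{\alpha-j}$. Every prediction made in Step 3 is then correct, and it suffices to bound $\int|f|^q\,d\mu$ over the points that receive none.

**Accuracy of a track.** Fix a track $(\kappa,G)$ with $G\lesssim1$. Let $h_r$ be its scale in round $r$, and put $t_r=h_r^\alpha$ and $t_0=1$. Since $h_r^{\alpha-j}\le t_r^{(\kappa-j)/\kappa}$, its hard region after round $r$ satisfies

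$$H_r\subseteq\{|f|\le Ct_r\}\cap F_{C(G+t_r^{1/\kappa})}.\tag{4}$$

When $\kappa\beta>1$, we have $ht^{\beta-1/\kappa}\le h^{\kappa\beta}+t^\beta$. Lemma 2(c) therefore gives

$$V_h(H_r)\lesssim\log^2(2/h)\big(t_r^\beta+h^{\kappa\beta}+h\Theta_G\big).$$

Let $N=n/\log^Cn$, with $C$ large enough to absorb the logarithms, the budget split and dyadic rounding. Step 1 ensures that $t_{r+1}\le\max\{\Phi(t_r),\tau_G\}$, where

$$\Phi(t)=(t^\beta/N)^{\frac\alpha{2\alpha+d}},\qquad\tau=N^{-\frac\alpha{2\alpha+d-\kappa\beta}},\qquad\tau_G=\max\Big\{\tau,\ (\Theta_G/N)^{\frac\alpha{2\alpha+d-1}}\Big\}.$$

The increasing map $\Phi$ sends $N^{-a_r}$ to $N^{-a_{r+1}}$. Its fixed point $N^{-a_\infty}$ is at most $\tau_G$, so $\Phi(\tau_G)\le\tau_G$. By induction,

$$t_R\le\max\{N^{-a_R},\tau_G\}.\tag{5}$$

**The loss.** Suppose $x\in\operatorname{supp}\mu$ receives no prediction. Let $G$ be the least grid value with $G\ge w(x)$. Step 4 never removes $x$ from track $(\kappa,G)$, so $|f(x)|\lesssim\max\{N^{-a_R},\tau_G\}$.

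By the margin condition, the points with $|f|\lesssim\max\{N^{-a_R},\tau\}$ contribute $O(N^{-(q+\beta)a_R}+N^{-e_{\rm deg}})$.

The other points have $\tau_G>\tau$. This requires $\ell\ge1$, $\kappa\beta>1$ and $G>G_*:=\tau^{1/\alpha}$. As $G_*>2/n$, these points lie in $F_G\setminus F_{G/2}$. By Lemma 2(b), each such $G$ contributes at most a constant times

$$\tau_G^{\,q+1/\ell}\,G^{\kappa\beta-\kappa/\ell}.\tag{6}$$

For $G\ge G_*$, this is a fixed multiple of a power of $G$, so it is largest at an endpoint. At $G=G_*$, it equals

$$G_*^{\alpha q+\kappa\beta+(\alpha-\kappa)/\ell}\le G_*^{\alpha(q+\beta)}=N^{-e_{\rm deg}}.$$

At $G\asymp1$, it is $O(N^{-e_{\rm reg}})$. Summing over the $O(\log n)$ values of $G$ proves the bound.

**Unknown $\alpha$.** We use the aggregation rule of Locatelli, Carpentier and Kpotufe (2017). Run Algorithm 1 with constant $2A$ for each positive multiple $\alpha'$ of $1/\log n$ up to the given bound. The runs share the same $R$ rounds and split the budget. At each point, use the prediction of the smallest $\alpha'$ that makes one in Step 3.

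Runs with $\alpha'\le\alpha$ make no wrong predictions in Step 3. So errors occur only where the largest such run makes no prediction. The analysis above applies to that run, with constants uniform for $\alpha'$ just below $\alpha$. Its exponent is $e_R-O(1/\log n)$. ∎

### C.3 The Upper Bound in Corollary 2

Here $\kappa=1$ and $w=|f|$. Spend $n/2$ labels on one round of a single track. Except with negligible probability, this leaves a hard region on which

$$|f|\lesssim(\log^2n/n)^{\alpha/(2\alpha+d)}.$$

Let $h$ be dyadic and of order $n^{-1/(2\alpha+d-\beta)}$. The condition $\alpha>1+\gamma$ makes the displayed bound $o(h)$. By Lemma 2(a), the hard region meets $O(h^{\beta-d})$ cubes of side $h$.

In the second round, spend $\lceil h^{-2\alpha}\rceil$ labels on each such cube, and predict on the hard region by the sign of $P_Q$. This fits the budget if the constant in $h$ is large. By Lemma 1, the error probability at $x$ is at most $C\exp(-cf(x)^2/h^{2\alpha})$. Summing over dyadic levels of $|f|$ with the margin condition gives expected loss $O(h^{\alpha(q+\beta)})$. ∎

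### C.4 The Upper Bound in Theorem 2(b)

Apply (4), and let $G'=C(G+t_r^{1/\kappa})+h^{\alpha/\kappa}$. Use Lemma 4 if $G'\le h$, and Lemma 2(c) otherwise. In the second case $h^{\kappa\beta}\le hG'^{\kappa\beta'}$. In both cases,

$$V_h(H_r)\lesssim\log^2(2/h)\big(t_r^\beta+ht_r^{\beta'}+h^{1+\alpha\beta'}+h\Theta_G\big).$$

Redefine $\tau=N^{-\alpha/(2\alpha+d-1-\alpha\beta')}$, and define $\tau_G$ from it as before. Then

$$t_{r+1}\le\max\{\Phi(t_r),\Psi(t_r),\tau_G\},\qquad\Psi(t)=(t^{\beta'}/N)^{\frac\alpha{2\alpha+d-1}}.$$

We have $\Psi(\tau)=\tau$. Also $\Phi(\tau)\le\tau$, because $1+\alpha\beta'<\alpha\beta$. Both maps are multiples of powers of $t$ with exponent at most some $\rho<1$. By induction, $t_R\le\max\{\tau^{1-\rho^R},\tau_G\}$.

Now $\tau_G>\tau$ exactly when $G>\tau^{1/\kappa}$, and at $G=\tau^{1/\kappa}$ the quantity (6) equals $\tau^{q+\beta}$. The loss calculation of C.2 gives

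$$M_R(n)\le(\log n)^C\big(n^{-e'(1-\rho^R)}+n^{-e_{\rm reg}}\big).\tag{7}$$

## Appendix D. Lower Bounds

We condition on the learner's internal randomness throughout. Each construction specifies $f$ on the cube up to a small constant factor, chosen so that $\eta\in[1/4,3/4]$. Smooth cutoffs extend it to $\mathbb R^d$.

### D.1 Testing

Suppose two regression functions with values in $[1/4,3/4]$ differ by $O(t)$, and only on a set $S$. Let $\mathcal A$ be an event determined by the first $r$ rounds, on which at most $m$ of the queries in those rounds fall in $S$. Then

$$|\mathbb P(\mathcal A)-\mathbb P'(\mathcal A)|\lesssim t\sqrt m.\tag{8}$$

To see this, stop the learner just before its $(m+1)$-st query in $S$. The stopped transcripts have Kullback–Leibler divergence $O(mt^2)$, and Pinsker's inequality applies.

A *sign family* of height $t$ and mass $\mathfrak m$ is a prior on $\mathcal P(\alpha,\beta)$ with fixed $\mu$ and the following properties.

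- There are $J$ disjoint, possibly random, cells $S$, carrying independent uniform signs $\sigma_S$.
- Flipping $\sigma_S$ changes $f$ by $O(t)$, and only on $S$.
- Each cell contains a set of mass at least $\mathfrak m/J$, not depending on the signs, on which $\sigma_Sf\gtrsim t$.

The next lemma is a form of Assouad's argument.

**Lemma 5.** There is a constant $c>0$ with the following property. If a uniformly chosen cell receives at most $c/t^2$ queries with probability at least $3/4$, then $\mathbb EL_q\gtrsim t^q\mathfrak m$. In particular, this conclusion holds for every learner if $J\ge4nt^2/c$.

*Proof.* Estimate $\sigma_S$ by the $\mu$-majority of the classifier on the distinguished subset of $S$. A wrong estimate costs at least a constant times $t^q\mathfrak m/J$. Condition on the cells and the other signs, and apply (8) to the two values of $\sigma_S$. After averaging, the probability of a wrong estimate is at least $\frac12(\frac34-O(\sqrt c))\ge\frac14$. The last assertion follows from Markov's inequality. ∎

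The *central half* of a cube is the concentric cube of half the side. Fix a smooth $\psi$ on the unit cube with values in $[0,1]$. We take $\psi=1$ on the central half and $\psi=0$ within distance $1/8$ of the boundary, with $1/2$ a regular value. Write $\psi_S$ for its rescaling to a cube $S$.

### D.2 Obstacles That Interaction Cannot Remove

Write $x=(y,z)\in[0,1]^{d-1}\times[0,1]$. Let $h=2^{-m}$, $t=h^\alpha$, and $B(y)=t\sum_S\sigma_S\psi_S(y)$, where $S$ ranges over a collection of dyadic $h$-cubes. This function has bounded $\alpha$-Hölder norm. The cells are the columns $S\times[0,1]$. If $d=1$, there is one cell and $B=\pm t$.

**A hypersurface.** Let $j\ge1$ be an integer with $j\beta\le1$. Take $\mu$ uniform, use all the $h$-cubes, and set $f=z^j+B(y)$. By (S1), the margin condition holds. Over the central half of $S$, we have $\sigma_Sf\ge t/2$ wherever $z^j\le t/2$. This is a sign family with $J=h^{1-d}$ and $\mathfrak m\asymp t^{1/j}$. Taking $h$ to be a small multiple of $n^{-1/(2\alpha+d-1)}$ gives

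$$M_\infty(n)\gtrsim n^{-\alpha(q+1/j)/(2\alpha+d-1)}.$$

The choice $j=\ell$ yields $e_{\rm reg}$. If $\kappa<\alpha$ and $\kappa\beta=1$, the choice $j=\kappa$ yields $e_{\rm deg}$.

**A thin degenerate set.** Suppose $\kappa<\alpha$ and $\kappa\beta>1$, so that $d\ge2$. Put $\lambda=(d-\kappa\beta)/(d-1)$. Define $K_1\subset[0,1]$ by its binary digits:

- digits $m+1,m+2,m+3$ are $1,0,0$;
- any other digit $i$ is free if $\lfloor\lambda i\rfloor>\lfloor\lambda(i-1)\rfloor$, and is zero otherwise.

Let $K=K_1^{d-1}$. For $s\le1$, its $s$-neighborhood has volume of order $s^{\kappa\beta-1}$. It meets $J\asymp h^{\kappa\beta-d}$ cubes of side $h$, in congruent pieces lying at least $h/8$ inside their central halves. Use these cubes in $B$, set $f=z^\kappa+B(y)$, and take $\mu$ uniform on

$$\Sigma=\{(y,z)\in[0,1]^d:\ z\ge\tfrac12\operatorname{dist}_\infty(y,K),\ \ z^\kappa\notin(t/2,2t)\}.$$

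We check the density condition. The set $\Sigma$ contains $\{z\ge1/2\}$. Apart from the deleted layer, it also contains the part inside the cube of an upward cone of fixed aperture at each of its points. This handles points above the layer at all radii, and points below it at radii exceeding $Ct^{1/\kappa}$. For smaller radii, each point below the layer lies in a pyramid inside $\Sigma$ of fixed shape and height $(t/2)^{1/\kappa}$.

Since $t^{1/\kappa}=o(h)$, the part of $\Sigma$ below the layer lies over the central halves. It has mass of order $t^\beta$, and $\sigma_Sf\ge t/2$ on it. Above the layer, $f\ge z^\kappa/2\ge t$. Together with $\mu(z\le s)\lesssim s^{\kappa\beta}$, these facts give the margin condition.

Lemma 5, with $h$ a small multiple of $n^{-1/(2\alpha+d-\kappa\beta)}$, now gives $M_\infty(n)\gtrsim n^{-e_{\rm deg}}$. Neither construction loses a logarithm, so Corollary 2 is proved.

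### D.3 Nested Wells

Fix a dimension $D\ge1$ and an exponent $b$ with $0<\alpha b\le D$. Take dyadic scales $1=h_0>\dots>h_R$, with every ratio $h_r/h_{r-1}$ below a small constant. Put $t_r=h_r^\alpha$, and let $\nu_r$ be the largest power of two not exceeding $h_r^{\alpha b/D-1}$.

**Cells.** The only cell of level $0$ is $[0,1]^D$. In each cell of level $r-1$, independently choose a *well*: a dyadic cube of side $h_r\nu_r/\nu_{r-1}$, uniformly among those in the central half. This side lies between $h_r$ and $h_{r-1}/4$. The dyadic $h_r$-cubes in the wells are the cells of level $r$. There are $\nu_r^D$ of them, with total volume of order $t_r^b$.

**The function.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=0$, $\chi(s)\ge\min\{s,1\}$, and $\chi(s)=1$ for $s\ge8^{-\alpha}$. Let $\varphi_r=t_r$ outside the cells of level $r$. For $r<R$, in a cell of level $r$ with well $\prod_iW_i$, put

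$$\varphi_r(y)=t_r\,\chi\Big(t_r^{-1}\sum_i\operatorname{dist}(y_i,W_i)^\alpha\Big).$$

In a cell $S$ of level $R$, put $\varphi_R=t_R(1-(1-\sigma_S)\psi_S)$, with independent uniform signs. Let $B=\sum_{r=0}^R\varphi_r$. Then $B=\sigma_St_R$ on the central half of each cell $S$ of level $R$.

**Smoothness.** By scaling, each $\varphi_r$ has bounded Hölder norm, and $|D^j\varphi_r|\lesssim h_r^{\alpha-j}$ for $j\le p$. Suppose $h_r>8|y-y'|$ and $D^p\varphi_r(y)\ne D^p\varphi_r(y')$. Then both points lie inside one cell of level $r$, where all earlier $\varphi_i$ vanish. So at most one such level contributes to $D^pB(y)-D^pB(y')$. The levels with $h_r\le8|y-y'|$ contribute a geometric sum of order $|y-y'|^{\alpha-p}$. Hence $B$ has bounded Hölder norm, uniformly in $R$.

**Margin.** For $t_{r+1}\le v<t_r$, the set $\{|B|\le v\}$ lies within sup-distance $v^{1/\alpha}$ of the wells in the cells of level $r$. Its volume is therefore

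$$\lesssim t_{r+1}^b+t_r^b(v/t_r)^{D/\alpha}\lesssim v^b.$$

For $v<t_R$, its volume is $O(t_R^b\,v/t_R)$, which is $O(v^b)$ if $b\le1$. In this range it also misses the central halves of all dyadic $h_R$-cubes.

**Two sign families.** Both have height $t_R$ and mass of order $t_R^\beta$.

**(W1)** Take $(D,b)=(d,\beta)$ and $f=B$. If $\beta\le1$, take $\mu$ uniform. Otherwise, take $\mu$ uniform on the central halves of all dyadic $h_R$-cubes. Neither marginal depends on the wells.

**(W2)** Under the assumptions of Theorem 2(b), take $(D,b)=(d-1,\beta')$, $f=z^\kappa+B(y)$, and $\mu$ uniform. Cells are understood as columns. For fixed $y$, the set $\{z:|f|\le v\}$ has length $O(v\max\{|B(y)|,v\}^{1/\kappa-1})$. Summing over dyadic values $s\ge v$ of $\max\{|B|,v\}$ gives

$$\mu(|f|\le v)\lesssim v\sum_ss^{\beta-1}\lesssim v^\beta,$$

since $\beta<1$. The distinguished sets lie over the central halves, where $z^\kappa\le t_R/2$.

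### D.4 Each Round Uncovers One Level

Let $\bar\gamma=\alpha b/(2\alpha+D)$ and $\bar a_r=\alpha(1-\bar\gamma^r)/(2\alpha+D-\alpha b)$.

**Lemma 6.** Each of (W1) and (W2) gives $M_R(n)\ge(\log n)^{-C}n^{-(q+\beta)\bar a_R}$, uniformly in $1\le R\le\infty$.

*Proof.* First use the construction with a single level, taking $h_1$ to be a small multiple of $n^{-1/(2\alpha+D-\alpha b)}$. Lemma 5 gives $M_\infty(n)\gtrsim n^{-(q+\beta)\bar a_\infty}$. For (W1), this is Minsker's bound. It proves the lemma whenever $\bar\gamma^R\log n$ is at most a given constant.

We may therefore assume that $\bar\gamma^R\log n$ exceeds a large constant, so that $R=O(\log\log n)$. Let $\varepsilon=c_1/R$ with $c_1$ small, and $N=n/\varepsilon^4$. Choose $h_r$ dyadic and within a factor two of $N^{-\bar a_r/\alpha}$. The scales are then separated as required, and

$$N\,t_r^2h_r^D\asymp t_{r-1}^b.\tag{9}$$

Choose a cell $S_R$ of level $R$ uniformly, and let $S_0\supset\dots\supset S_R$ be its chain of ancestors. Among the queries in rounds $1,\dots,r$, let $T_r$ count those in $S_r$, and let $T_r'$ count those in $S_{r-1}$. Given the cells, both counts are determined by the first $r-1$ rounds, because those rounds determine the next batch.

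Put $p_r=\mathbb P(T_r>\varepsilon^2t_r^{-2})$, so that $p_0=0$. Consider the event

$$\mathcal A=\big\{T_{r-1}\le\varepsilon^2t_{r-1}^{-2},\quad T_r'\le n/(\varepsilon\nu_{r-1}^D),\quad T_r>\varepsilon^2t_r^{-2}\big\}.$$

Given $f$ and the transcript, $S_{r-1}$ is uniform among $\nu_{r-1}^D$ disjoint cells. Markov's inequality gives $p_r\le p_{r-1}+\varepsilon+\mathbb P(\mathcal A)$.

Now consider the experiment $\mathbb P'$ in which labels are generated with $B$ replaced by zero on $S_{r-1}$. Since $|B|\lesssim t_{r-1}$ there, (8) applied conditionally on all cells and signs gives $\mathbb P(\mathcal A)\le\mathbb P'(\mathcal A)+O(\varepsilon)$.

Under $\mathbb P'$, condition on $S_{r-1}$, on the construction outside it, and on the transcript. The cell $S_r$ is still uniform among the $h_r$-cubes in the central half of $S_{r-1}$. By Markov's inequality and (9),

$$\mathbb P'(\mathcal A)\le\frac n{\varepsilon\nu_{r-1}^D}\Big(\frac{2h_r}{h_{r-1}}\Big)^D\frac{t_r^2}{\varepsilon^2}\lesssim\frac{n\,t_r^2h_r^D}{\varepsilon^3t_{r-1}^b}\lesssim\varepsilon.$$

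Thus $p_R=O(R\varepsilon)\le1/4$ for small $c_1$. Lemma 5 gives expected loss at least of order $t_R^{q+\beta}\asymp N^{-(q+\beta)\bar a_R}$. ∎

## Appendix E. Completing the Proofs

**Theorem 1.** The upper bound is in C.2. Lemma 6 with (W1) gives the lower bound with exponent $(q+\beta)a_R$. When $\kappa=\alpha$, its case $R=\infty$ also gives $e_{\rm deg}$. When $\kappa<\alpha$, we have $\kappa\beta\ge1$, and D.2 gives $e_{\rm deg}$. Section D.2 also gives $e_{\rm reg}$. Finally, $M_R\ge M_\infty$. ∎

**Corollary 1.** By Theorem 1, $R^*$ is the least $R$ with $(q+\beta)a_R\ge e_\infty$. This gives the formula for $R^*$, and shows that it is finite exactly when $e_\infty<(q+\beta)a_\infty$. One round never suffices, since $(q+\beta)a_1<e_\infty$.

If $\alpha\le1$, then $e_\infty=(q+\beta)a_\infty$. If $\alpha>1$ and $\beta\ge1/p$, then $\kappa<\alpha$, so $e_{\rm deg}<(q+\beta)a_\infty$. If $\alpha>1$ and $\beta<1/p$, then $\kappa=\alpha$ and $\ell=p$. The condition becomes $e_{\rm reg}<(q+\beta)a_\infty$, which rearranges to $\beta>\beta_c$. This proves (i).

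For (ii), the inequality $(q+\beta)a_2\ge e_{\rm deg}$ rearranges to $\alpha\ge(1+\gamma)\kappa$. When $\beta\ge1$, we have $e_\infty=e_{\rm deg}$. For (iii), $M_R(n)/M_\infty(n)$ equals $n^{e_\infty\gamma^R}$ up to logarithmic factors, uniformly in $R$. ∎

**Theorem 2.** In the cases listed in (a), every lower bound needed for Theorem 1 uses the uniform marginal.

For (b), Lemma 6 with (W2) and the hypersurface construction give

$$M_R(n)\ge(\log n)^{-C}\big(n^{-e'(1-\bar\gamma^R)}+n^{-e_{\rm reg}}\big),\qquad0<\bar\gamma<1.$$

Together with (7), this proves every assertion in (b).

Finally, fix $j$ as in the theorem.

- At $\beta=1/j$, we have $\kappa=j<\alpha$ and $\kappa\beta=1$. Part (a) applies, and $R^*$ is finite.
- Just below $1/j$, we have $\ell=j$, and $\kappa\beta$ exceeds $1$ by a fixed amount. Hence $e_{\rm reg}<e_{\rm deg}\le(q+\beta)a_\infty$. Part (a) applies, and $R^*$ is again finite.
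- Just above $1/j$, we have $\kappa=j$ and $\ell=j-1$. As $\beta\downarrow1/j$, the exponent $e'$ tends to $\alpha(q+1/j)/(2\alpha+d-1)<e_{\rm reg}$. Part (b) gives $R^*=\infty$. ∎
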